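# Known moments and the Pareto-type tail of a regression error density

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood weights built from square integrable side information change the variance of a kernel estimator of the regression error density only in second order. We ask what can be gained from information that is not square integrable, such as a known variance for Student errors with three degrees of freedom. We consider univariate nonparametric regression where $|\varepsilon|$ has a Pareto-type density with index $\alpha>2$, under a second order tail condition and growth conditions on a deterministic threshold. Each known moment $E|\varepsilon|^p$ with $p\ge2$ and $\alpha/2<p<\alpha$ can be used to multiply the asymptotic variance of the residual-based Hill estimator by $(\alpha/p-1)^2$, and to shrink its asymptotic bias as well. When the bias is negligible, we obtain a corresponding formula for the density of $|\varepsilon|$ beyond the threshold, and prove that both formulas are local asymptotic minimax bounds. Moments of order $p\le\alpha/2$ and square integrable restrictions do not lower these bounds. For a known variance and $2<\alpha<4$, the empirical likelihood weights computed from centered residuals realize none of the gain.

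AMS Classification: 62G07, 62G08, 62G32

Keywords and Phrases: auxiliary information, efficiency bound, empirical likelihood, error distribution, Hill estimator, nonparametric regression

## 1 Introduction

Consider independent observations from the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with centered errors that have density $f$ and are independent of the covariates. Suppose we know that $E[g(\varepsilon_1)]=0$ for a given function $g$. Empirical likelihood turns this knowledge into weights for the observations [see Qin and Lawless (1994) and Owen (2001)]. For an observed sample, Chen (1997) showed that these weights lower the variance of a kernel density estimator in second order. Muhsal and Neumeyer (2010) studied the residual-based estimator in model (1.1). They found a first order change in the bias, but again only a second order change in the variance [see also Oryshchenko and Smith (2019)].

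This theory requires $\Sigma=E[g(\varepsilon_1)g(\varepsilon_1)^\top]$ to be finite. However, the last example in Figure 4 of Muhsal and Neumeyer (2010) combines $g(y)=(y,y^2-\sigma^2)^\top$ with $t_3$-distributed errors, for which $\Sigma$ does not exist. Since their variance correction involves $\Sigma^{-1}$, one might expect the known variance to be worthless in this example. Is it?

We show that it has first order value in the tail of the density. Let $P(|\varepsilon_1|>y)$ vary regularly with index $-\alpha$, put $\gamma=1/\alpha$, and let $E|\varepsilon_1|^p$ be known for $p$ in a finite set $\mathcal P\subset[2,\alpha)$. Under the assumptions in Appendix A, the asymptotic variance $\gamma^2$ of Hill's (1975) estimator can be reduced to

$$\gamma^2\prod_{p\in\mathcal P,\ p>\alpha/2}\Big(\frac{\alpha}{p}-1\Big)^2, \tag{1.2}$$

and the asymptotic bias shrinks at the same time. For thresholds with negligible bias, no estimator improves on (1.2) in the local minimax sense, even if $m$ is known. So the moments that help are those of order above $\alpha/2$, all of which violate the condition on $\Sigma$. In the $t_3$ example the variance is divided by four and the bias is multiplied by $2/3$. The empirical likelihood weights miss this gain.

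The closest earlier work is that of Peng (2001, 2004). He estimates a heavy-tailed mean by treating the center of the distribution nonparametrically and the tails as Pareto, and we borrow this splitting. Tail index estimators under a hypothesized mean appear in Peng (2004) on the way to a $\chi^2$ limit for a likelihood ratio. For a single moment, our variance calculation is close to his. Efficiency bounds for the tail index without side information are due to Drees (2001) and Beirlant et al. (2006), and our local model is in their spirit. Other kinds of information are used by Ahmed and Einmahl (2019), who have related variables, and Toda and Wang (2021), who have top income shares. To our knowledge, the product formula, the bias reduction and the efficiency bound under moment information are new. The rational function behind the formula is a finite Blaschke product, a classical tool for systems of powers [see, for instance, Alili and Wu (2014)].

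Section 2 introduces the estimators. Section 3 contains their limit distributions, the result on empirical likelihood and the efficiency bound. Examples follow in Section 4. The assumptions and the passage from errors to residuals are in the appendices.

## 2 Definition of the estimators

Write $S(y)=P(|\varepsilon_1|>y)$ and $f_*(y)=f(y)+f(-y)$, so that $f_*=2f$ for symmetric errors. Let $u=u_n\to\infty$ be a threshold and $k=nS(u)$. The side information is

$$E|\varepsilon_1|^p=\mu_p,\qquad p\in\mathcal P,$$

and we put $\mathcal A=\{p\in\mathcal P:p>\alpha/2\}$. We also fix a finite set $\mathcal Q$ of negative exponents. It serves only for bias reduction and may be empty. Let $\mathcal I=\mathcal A\cup\mathcal Q$ and $a_p=p\gamma$.

Let $\hat m$ be the Nadaraya–Watson estimator, $\hat\varepsilon_i=Y_i-\hat m(X_i)$, and $e_i=\hat\varepsilon_i-n^{-1}\sum_j\hat\varepsilon_j$. From these centered residuals we form

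$$N_u=\sum_{i=1}^n 1\{|e_i|>u\},\qquad H=\sum_{i=1}^n\log\frac{|e_i|}{u}\,1\{|e_i|>u\},$$

$$M_p=\begin{cases}u^{-p}\sum_{i}|e_i|^p\,1\{|e_i|>u\},&p\in\mathcal Q,\\[1mm] u^{-p}\big(n\mu_p-\sum_{i}|e_i|^p\,1\{|e_i|\le u\}\big),&p\in\mathcal P.\end{cases}$$

For an exact Pareto tail, $E[(|\varepsilon_1|/u)^p\mid|\varepsilon_1|>u]=1/(1-p\gamma)$. This suggests

$$\hat\gamma_0=\frac{H}{N_u},\qquad \hat\gamma_p=\frac1p\Big(1-\frac{N_u}{M_p}\Big).$$

Here $\hat\gamma_0$ is Hill's estimator. For $p\in\mathcal Q$, $\hat\gamma_p$ is the estimator of Brilhante et al. (2013) and Beran et al. (2014). For $p\in\mathcal P$, it does not use the sizes of the exceedances at all, but only the part of $\mu_p$ that the smaller residuals leave unexplained.

To combine these estimators, let

$$B(z)=\prod_{p\in\mathcal I}\frac{1-a_p}{a_p}\cdot\frac{z-1+a_p}{z-a_p},\qquad \Lambda=\prod_{p\in\mathcal I}\Big|\frac{\alpha}{p}-1\Big|,\qquad \kappa=\sum_{p\in\mathcal I}\frac{2a_p-1}{a_p(1-a_p)}.$$

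Then

$$B(1)=1,\qquad B'(1)=-\kappa,\qquad B(1-a_p)=0\ \ (p\in\mathcal I),\qquad |B(z)|=\Lambda\ \text{ if }\operatorname{Re}z=\tfrac12. \tag{2.1}$$

Define weights by the partial fraction expansions

$$\frac{B(z)}{z}=\sum_{p\in\mathcal I\cup\{0\}}w_p\frac{1-a_p}{z-a_p},\qquad \frac{B(z)-1}{1-z}-\kappa\frac{B(z)}z=\sum_{p\in\mathcal I\cup\{0\}}v_p\frac{1-a_p}{z-a_p}. \tag{2.2}$$

Letting $z\to1$ shows that $\sum w_p=1$ and $\sum v_p=0$. Let $\hat w_p,\hat v_p$ be obtained by replacing $\gamma$ with $\hat\gamma_0$, and $\mathcal A$ with $\hat{\mathcal A}=\{p\in\mathcal P:p\hat\gamma_0>1/2+N_u^{-1/4}\}$. We set

$$\bar\gamma=\sum_p\hat w_p\hat\gamma_p,\qquad \bar q=\frac{N_u}{n}\exp\Big(\frac1{\hat\gamma_0}\sum_p\hat v_p\hat\gamma_p\Big),\qquad \bar f_*(y)=\frac{\bar q}{\bar\gamma\,y}\Big(\frac yu\Big)^{-1/\bar\gamma}\quad(y\ge u).$$

These expressions are well defined with probability tending to one, and may be given any value otherwise. For $\mathcal P=\mathcal Q=\emptyset$ they reduce to Hill's estimator and the usual Pareto fit of the density.

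## 3 Asymptotic results

Assumptions 1–5 of Appendix A hold throughout. In particular, $\rho<0$ and $\lambda$ denote the second order parameter and the bias constant from assumption 4. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. We use Karamata's theorem in the form

$$E\big[|\varepsilon_1|^r1\{|\varepsilon_1|\le u\}\big]\sim\frac{\alpha}{r-\alpha}\,u^rS(u)\qquad(r>\alpha). \tag{3.1}$$

For this result and for Potter's bounds, see Bingham et al. (1987).

### 3.1 (The single estimators)

The variables $T_i=S(|\varepsilon_i|)/S(u)$ are uniform on $(0,n/k)$. For $\phi\in L^2(0,\infty)$, put

$$G_n(\phi)=k^{-1/2}\sum_{i=1}^n\big(\phi(T_i)-E\phi(T_i)\big).$$

We have $\operatorname{Var}G_n(\phi)\le\|\phi\|^2$. For bounded $\phi$ with compact support, Lindeberg's theorem gives $G_n(\phi)\to N(0,\|\phi\|^2)$ in distribution. By approximation this holds for all $\phi\in L^2$. Moreover, $G_n(\phi_n)=G_n(\phi)+o_p(1)$ whenever $\|\phi_n-\phi\|\to0$.

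Let $\Phi$ be the linear span of the functions

$$\phi_*(t)=-\log t\;1_{(0,1)}(t),\qquad \phi_p(t)=\begin{cases}t^{-a_p}1_{(0,1)}(t),&p\in\mathcal Q\cup\{0\},\\ -t^{-a_p}1_{[1,\infty)}(t),&p\in\mathcal A.\end{cases}$$

Their Mellin transforms $\phi^\sharp(z)=\int_0^\infty\phi(t)t^{z-1}dt$ converge for $0<\operatorname{Re}z\le1/2$, and

$$\phi_*^\sharp(z)=z^{-2},\qquad \phi_p^\sharp(z)=(z-a_p)^{-1}.$$

Outside this strip, $\phi^\sharp$ means the same rational function. Plancherel's formula reads

$$\|\phi\|^2=\frac1{2\pi}\int_{\mathbb R}|\phi^\sharp(\tfrac12+i\xi)|^2\,d\xi .$$

**Lemma 1.** *For $p\in\mathcal I\cup\{0\}$,*

$$\sqrt k(\hat\gamma_p-\gamma)=\gamma\,G_n(\chi_p)+\lambda\frac{1-a_p}{1-\rho-a_p}+o_p(1),$$

*where $\chi_p\in\Phi$ has the transform $\chi_p^\sharp(z)=\dfrac{1-z}{z}\cdot\dfrac{1-a_p}{z-a_p}$. Moreover, $\sqrt k(N_u/k-1)=G_n(\phi_0)+o_p(1)$.*

*Proof.* By Lemma 2 in Appendix B, we may compute $N_u,H,M_p$ from the true errors. The last claim is then immediate.

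We have $|\varepsilon_i|/u=x_n(T_i)$ with $x_n(t)=S^{-1}(tk/n)/u$, and $x_n(t)\to t^{-\gamma}$ for each $t>0$. For $t\le1$, assumptions 3 and 4 give

$$x_n(t)=t^{-\gamma}e^{D_n(t)},\qquad D_n(t)=\int_t^1A(vk/n)\frac{dv}v,\qquad |D_n(t)|\le Ck^{-1/2}|\log t|. \tag{3.2}$$

Define $\phi_{*,n}=\alpha\log x_n\,1_{(0,1)}$, and

$$\phi_{p,n}=x_n^p1_{(0,1)}\quad(p\in\mathcal Q\cup\{0\}),\qquad \phi_{p,n}=-x_n^p1_{[1,n/k)}\quad(p\in\mathcal A).$$

These functions converge in $L^2$ to $\phi_*$ and $\phi_p$. On $(0,1)$ this is dominated convergence. For $p\in\mathcal A$ they converge pointwise, and (3.1) gives $\|\phi_{p,n}\|^2\to(2a_p-1)^{-1}=\|\phi_p\|^2$.

Now $k^{-1/2}(H-EH)=\gamma G_n(\phi_{*,n})$ and $k^{-1/2}(M_p-EM_p)=G_n(\phi_{p,n})$. For every $p\in\mathcal I$ we have $EM_p/k=\int_0^1x_n^p\,dt$. For $p\in\mathcal A$, this is where the side information enters. Dominated convergence in (3.2) yields

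$$\sqrt k\Big(\frac{EM_p}k-\frac1{1-a_p}\Big)\to p\lambda\int_0^1t^{-a_p}\int_t^1v^{-\rho-1}dv\,dt=\frac{p\lambda}{(1-a_p)(1-\rho-a_p)}.$$

In the same way, $\sqrt k(EH/k-\gamma)\to\lambda/(1-\rho)$. The delta method now gives the assertion, with

$$\chi_0=\phi_*-\phi_0,\qquad \chi_p=\frac{1-a_p}{a_p}\big((1-a_p)\phi_p-\phi_0\big)\quad(p\in\mathcal I).$$

These functions have the stated transforms. ∎

### 3.2 (The combined estimator of the tail index)

Let $\psi_0,\psi_1\in\Phi$ be given by

$$\psi_0^\sharp(z)=\frac{B(z)}z,\qquad\psi_1^\sharp(z)=\frac{(1-z)B(z)}{z^2}.$$

The functions $\phi_0$ and $\phi_*-\phi_0$ are orthonormal, with transforms $1/z$ and $(1-z)/z^2$. Since $|B|=\Lambda$ on the line $\operatorname{Re}z=1/2$, Plancherel's formula gives

$$\|\psi_0\|=\|\psi_1\|=\Lambda,\qquad\langle\psi_0,\psi_1\rangle=0. \tag{3.3}$$

**Theorem 1.** *We have*

$$\sqrt k(\bar\gamma-\gamma)\xrightarrow{d}N\Big(\frac{\lambda}{1-\rho}\,B(1-\rho),\ \gamma^2\Lambda^2\Big),$$

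*whereas Hill's estimator has the limit $N(\lambda/(1-\rho),\gamma^2)$. If $\mathcal Q=\emptyset$ and $\mathcal A\ne\emptyset$, then $0<\Lambda<B(1-\rho)<1$.*

*Proof.* By Lemma 1, $\hat\gamma_0-\gamma=O_p(k^{-1/2})$ and $N_u/k\to1$ in probability. Hence $P(\hat{\mathcal A}=\mathcal A)\to1$, even if $\alpha/2\in\mathcal P$. The weights are continuous in $\gamma$ and the $\hat w_p$ sum to one, so

$$\bar\gamma-\gamma=\sum_p w_p(\hat\gamma_p-\gamma)+o_p(k^{-1/2}).$$

Lemma 1 and the first identity in (2.2) give

$$\sqrt k(\bar\gamma-\gamma)=\gamma G_n(\psi_1)+\lambda\frac{B(1-\rho)}{1-\rho}+o_p(1), \tag{3.4}$$

and the limit follows from (3.3). Finally, each $p\in\mathcal A$ contributes the factor

$$\frac{1-a_p}{a_p}\cdot\frac{a_p-\rho}{1-a_p-\rho}$$

to $B(1-\rho)$. As $a_p\in(1/2,1)$ and $\rho<0$, this factor lies strictly between $(1-a_p)/a_p$ and $1$. ∎

Thus, for $\mathcal Q=\emptyset$, the variance reduction is not paid for by additional bias, whatever the value of $\rho$.

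### 3.3 (The density estimator)

**Theorem 2.** *Let $\mathcal Q=\emptyset$ and $\lambda=0$. Let $y_n\ge u$ be such that $L_n=\alpha\log(y_n/u)=o(\sqrt k)$. Then*

$$\sqrt{\frac{k}{V(L_n)}}\Big(\frac{\bar f_*(y_n)}{f_*(y_n)}-1\Big)\xrightarrow{d}N(0,1),\qquad V(L)=\Lambda^2\big\{1+(L-1-\kappa)^2\big\}.$$

*For $\mathcal P=\emptyset$ the variance function is $V_0(L)=1+(L-1)^2$.*

*Proof.* Since $\sum\hat v_p=0$, Lemma 1 and the second identity in (2.2) give

$$\sqrt k\log\frac{\bar q}{S(u)}=G_n\Big(\phi_0+\sum_p v_p\chi_p\Big)+o_p(1)=G_n(\psi_0-\kappa\psi_1)+o_p(1).$$

By assumptions 3 and 4, $yf_*(y)/S(y)=\alpha+o(k^{-1/2})$ uniformly in $y\ge u$. Integrating this relation, we obtain

$$\log f_*(y_n)=\log\frac{S(u)}{\gamma y_n}-L_n+o\Big(\frac{1+L_n}{\sqrt k}\Big).$$

Together with (3.4), this yields

$$\sqrt k\log\frac{\bar f_*(y_n)}{f_*(y_n)}=G_n(\psi_0)+(L_n-1-\kappa)\,G_n(\psi_1)+o_p(1+L_n). \tag{3.5}$$

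By (3.3), $G_n(\psi_0)$ and $G_n(\psi_1)$ converge jointly to independent $N(0,\Lambda^2)$ variables. Since $V(L_n)^{1/2}\asymp1+L_n=o(\sqrt k)$, the claim follows. ∎

### 3.4 (The empirical likelihood weights)

Let $g(y)=(y,y^2-\sigma^2)^\top$. The empirical likelihood weights $\pi_i/n$ maximize $\sum\log\pi_i$ subject to $\sum\pi_i=n$ and $\sum\pi_ig(e_i)=0$.

**Theorem 3.** *Let $2<\alpha<4$. The weights exist with probability tending to one, and*

$$\sum_{i=1}^n|\pi_i-1|\Big(1+\log\frac{|e_i|}u\Big)1\{|e_i|>u\}=o_p(\sqrt k).$$

Consequently, inserting the $\pi_i$ into $N_u$ and $H$ changes the limit distribution of neither Hill's estimator nor the Pareto fit. Likewise, a bounded kernel sum over the region $|y|>u$ changes only by $o_p(\sqrt k)$.

*Proof.* Let $c_n=S^{-1}(1/n)=n^{\gamma+o(1)}$, so that $c_n=o(\sqrt n)$ and $\sqrt n=o(c_n^2)$. By Lemma 2, the following standard facts about the errors carry over to the $e_i$.

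- The ratio $\max|e_i|/c_n$ has a Fréchet limit.
- For $\delta>0$, the size of $J=\{i:|e_i|>\delta c_n\}$ has a Poisson limit with mean $\delta^{-\alpha}$.
- We have $\sum(e_i^2-\sigma^2)=O_p(c_n^2)$, by the stable limit theorem with index $\alpha/2$.

We also have $\sum e_i=0$ and

$$\sum_i|e_i|^3=o_p(\sqrt n\,c_n^2). \tag{3.6}$$

Indeed, for $\alpha>3$ this sum is $O_p(n)$. For $\alpha\le3$ it is at most $\max|e_i|^{3-r}\sum|e_i|^r=O_p(nc_n^{3-r})$, and we take $r<\alpha$ close to $\alpha$.

We first construct feasible weights of the form $\pi_i^0=1+\zeta_0+\zeta_1e_i+\zeta_21\{i\in J\}$. Divide the three constraints by $\sqrt n$, $\sqrt n$ and $c_n^2$, respectively. By the facts above, they form a linear system for $(\sqrt n\zeta_0,\sqrt n\zeta_1,\zeta_2)$ with matrix

$$\operatorname{diag}(1,\sigma^2,\Delta_n)+o_p(1),\qquad \Delta_n=c_n^{-2}\sum_{i\in J}e_i^2\ge\delta^2\,\#J.$$

The right-hand side is $O_p(1)$ and does not depend on $\delta$. Note that $\delta^{2-\alpha}\to\infty$ as $\delta\to0$. Given $\epsilon>0$, we can therefore choose $\delta$ and $C$ such that, for large $n$ and with probability at least $1-\epsilon$, the system has a solution with

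$$\max_i|\pi_i^0-1|\le\tfrac12,\qquad \sum_i(\pi_i^0-1)^2\le C.$$

On this event the $\pi_i$ exist, and

$$\sum_i(\pi_i-1-\log\pi_i)\le\sum_i(\pi_i^0-1-\log\pi_i^0)\le C.$$

All summands are nonnegative. It follows that $\max(\pi_i+1/\pi_i)=O_p(1)$ and $\sum(1/\pi_i-1)^2=O_p(1)$.

Lagrange's method gives $1/\pi_i-1=\eta_1e_i+\eta_2(e_i^2-\sigma^2)$. The vectors $(e_i/\sqrt n)_i$ and $((e_i^2-\sigma^2)/c_n^2)_i$ have lengths bounded away from zero in probability. By (3.6), their inner product is $o_p(1)$. Hence $\eta_1=O_p(n^{-1/2})$ and $\eta_2=O_p(c_n^{-2})$.

Since $\alpha>2$, comparison with the errors exceeding $u/2$ and Markov's inequality give

$$\sum_i(e_i/u)^2\big(1+\log(|e_i|/u)\big)1\{|e_i|>u\}=O_p(k).$$

The sum in the theorem is therefore $O_p(ku/\sqrt n+ku^2/c_n^2)$. The first term is $\sqrt k\,(u^2S(u))^{1/2}=o(\sqrt k)$. By Potter's bounds, the second is $O(k^{1-2\gamma+\epsilon})$ for every $\epsilon>0$. This is $o(\sqrt k)$ for small $\epsilon$, because $\gamma>1/4$. ∎

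### 3.5 (The efficiency bound)

Let $\lambda=0$. Let $g_0$ be any further vector of restrictions with $Eg_0(\varepsilon_1)=0$ and $E|g_0(\varepsilon_1)|^2<\infty$. For $R>0$, let $\mathcal F_n(R)$ consist of the densities $f_1=f(1+h)$ with the following properties.

(i) $nEh^2(\varepsilon_1)\le R^2$.

(ii) For $|x|>u$ we have $1+h(x)=\exp\{k^{-1/2}s((|x|/u)^{-\alpha})\}$, where

$$s(t)=\theta_0+\theta_1\log t+\sum_{p\in\mathcal Q}\theta_pt^{-a_p},\qquad|\theta|\le R.$$

(iii) $\int xf_1=0$, $\int g_0f_1=0$, and $\int|x|^pf_1=\mu_p$ for all $p\in\mathcal P$.

Thus the density has no prescribed form below the threshold. Above it, the scale, the index and the second order terms listed in $\mathcal Q$ may vary. We consider two parameters.

(a) The extreme value index $\vartheta(f_1)=\gamma/(1+\theta_1/\sqrt k)$. Here we put $\bar\vartheta=\bar\gamma$ and $\psi=\gamma\psi_1$.

(b) For $\mathcal Q=\emptyset$ and fixed $L>0$, the log-density $\vartheta(f_1)=\log f_{1*}(ue^{\gamma L})$. Here we put $\bar\vartheta=\log\bar f_*(ue^{\gamma L})$ and $\psi=\psi_0+(L-1-\kappa)\psi_1$.

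By (3.3), $\|\psi\|^2$ equals $\gamma^2\Lambda^2$ in case (a) and $V(L)$ in case (b).

**Theorem 4.** *Let $\lambda=0$, and let $\xi$ be standard normal. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. In both cases, every sequence of estimators $\hat\vartheta_n$, even one that uses $m$ and the true errors, satisfies*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{f_1\in\mathcal F_n(R)}E_{f_1}\ell\big(\sqrt k(\hat\vartheta_n-\vartheta(f_1))\big)\ge E\ell(\|\psi\|\xi).$$

*For each $R$, the risk of the residual-based estimator $\bar\vartheta$ converges to $E\ell(\|\psi\|\xi)$ uniformly on $\mathcal F_n(R)$.*

The bound depends neither on $g_0$ nor on the moments of order $p\le\alpha/2$. For $\mathcal P=\mathcal Q=\emptyset$ it is attained by Hill's estimator and the Pareto fit. Since the models are nested, it also follows that $V\le V_0$.

*Proof. Attainment.* It suffices to consider a sequence $f_n\in\mathcal F_n(R)$ whose parameters converge to some $\theta$. By (i), the likelihood ratio of the sample has second moment at most $e^{R^2}$ under $f$. Hence terms that are $o_p(1)$ under $f$ remain so under $f_n$.

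Let $\psi^{(n)}$ arise from $\psi$ by replacing $\phi_*,\phi_p$ with $\phi_{*,n},\phi_{p,n}$. By (3.4) and (3.5),

$$\sqrt k(\bar\vartheta-\vartheta(f))=G_n(\psi^{(n)})+o_p(1).$$

The functions $\psi^{(n)}$ converge to $\psi$ in $L^2$ and are bounded in $L^8$. For $j=1,2,4$, condition (i) and the Cauchy–Schwarz inequality give

$$\frac nk\big|(E_{f_n}-E_f)\,\psi^{(n)}(T_1)^j\big|\le Rk^{-1/2}\big\|(\psi^{(n)})^j\big\|\to0.$$

By Lyapunov's theorem, $G_n(\psi^{(n)})-E_{f_n}G_n(\psi^{(n)})$ thus tends to $N(0,\|\psi\|^2)$ under $f_n$.

It remains to find the mean. For $p\in\mathcal A$, condition (iii) gives

$$-\int_{|x|\le u}|x|^p(f_n-f)=\int_{|x|>u}|x|^p(f_n-f).$$

Hence, by (ii), (3.2) and dominated convergence, we have for every $p\in\mathcal I\cup\{0\}$ that

$$E_{f_n}G_n(\phi_{p,n})\to\int_0^1t^{-a_p}s(t)\,dt.$$

Likewise, $E_{f_n}G_n(\phi_{*,n})\to\int_0^1\phi_*s\,dt$. Evaluating these integrals and using linearity, we get

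$$E_{f_n}G_n(\psi^{(n)})\to\theta_0\,\psi^\sharp(1)+\theta_1\,(\psi^\sharp)'(1)+\sum_{p\in\mathcal Q}\theta_p\,\psi^\sharp(1-a_p).$$

By (2.1), this limit is $-\gamma\theta_1$ in case (a) and $\theta_0-\theta_1L$ in case (b). In both cases, therefore,

$$\lim E_{f_n}G_n(\psi^{(n)})=\lim\sqrt k\big(\vartheta(f_n)-\vartheta(f)\big). \tag{3.7}$$

So $\sqrt k(\bar\vartheta-\vartheta(f_n))\to N(0,\|\psi\|^2)$ under $f_n$, which proves attainment.

*Lower bound.* We construct a submodel with score $\psi$. Fix $\tau\in\mathbb R$, let $\tilde\psi(x)=\psi((|x|/u)^{-\alpha})$, and put

$$h_n(x)=\begin{cases}\exp\{\tau\tilde\psi(x)/\sqrt k\}-1,&|x|>u,\\ \tau\tilde\psi(x)/\sqrt k,&|x|\le u.\end{cases}$$

On $(0,1)$ the function $\psi$ has the form required in (ii). For $|x|\le u$, $\tilde\psi$ is a linear combination of the $(|x|/u)^p$ with $p\in\mathcal A$. Regarded as a function of $t=S(|x|)/S(u)$, the function $\sqrt k\,h_n$ tends to $\tau\psi$ in $L^2(0,\infty)$, as in the proof of Lemma 1.

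We now correct $h_n$ so that it becomes exactly orthogonal to $1$, $x$, the components of $g_0$, and the $|x|^p$ with $p\in\mathcal P$. Let $(c_j)$ be an orthonormal basis in $L^2(f)$ for the span of those of these functions that are square integrable. Put

$$\tilde c_j=c_j1\{|x|\le u,\ |c_j|\le n^{1/4}\}.$$

The remaining functions are powers with $p\ge\alpha/2$. For these, put

$$\nu_p^2=E\big[|\varepsilon_1|^{2p}1\{|\varepsilon_1|\le u\}\big]\to\infty,\qquad c_{[p]}=|x|^p/\nu_p,\qquad\tilde c_{[p]}=c_{[p]}1\{|x|\le u\}.$$

The ratio $r_p=u^pS(u)^{1/2}/\nu_p$ has a positive limit for $p\in\mathcal A$, by (3.1). For $p=\alpha/2$ it tends to zero, by Fatou's lemma applied to $r_p^{-2}=\int_1^{n/k}x_n^\alpha\,dt$. Collect all these functions in vectors $c$ and $\tilde c$. Then $\sup|\tilde c|=o(\sqrt n)$.

The matrix $E[c\tilde c^\top]$ has a nonsingular limit. To see this, note that $\tilde c_j\to c_j$ in $L^2(f)$, while the unit vectors $\tilde c_{[p]}$ tend weakly to zero. So the mixed entries vanish in the limit. The inner products among the $\tilde c_{[p]}$ are those of the unit vectors $r_px_n^p1_{[1,n/k)}$ in $L^2(0,\infty)$. For $p\in\mathcal A$, these converge strongly to linearly independent functions. For $p=\alpha/2$, they tend weakly to zero.

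Next, $\sqrt n\,E[c\,h_n]\to0$. For the components $c_j$, this holds because $\sqrt n\,h_n$ is bounded in $L^2(f)$ and tends to zero pointwise, hence weakly. Pointwise convergence follows from $u^{2p}S(u)\to\infty$ for $p\in\mathcal A$. For the other components, dominated convergence on $(0,1)$ and (3.1) on $[1,n/k)$ give

$$\sqrt n\,E[c_{[p]}h_n]=r_p\int_0^{n/k}x_n^p\sqrt k\,h_n\,dt=r_p\big(\tau\psi^\sharp(1-a_p)+o(1)\big).$$

This tends to zero, because $B(1-a_p)=0$ for $p\in\mathcal A$ and $r_p\to0$ for $p=\alpha/2$.

Therefore $\zeta_n=-E[c\tilde c^\top]^{-1}\sqrt n\,E[c\,h_n]\to0$. For large $n$,

$$f_{n,\tau}=f\,\big(1+h_n+n^{-1/2}\zeta_n^\top\tilde c\big)$$

is a density satisfying (iii). It belongs to $\mathcal F_n(R)$ for some $R$ depending only on $\tau$. Moreover,

$$nE\Big[\Big(\frac{f_{n,\tau}}f(\varepsilon_1)-1-\frac{\tau}{\sqrt k}\psi(T_1)\Big)^2\Big]\to0. \tag{3.8}$$

The array $k^{-1/2}\psi(T_i)$ satisfies Lindeberg's condition. Expanding the logarithm shows that the log-likelihood ratio equals

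$$\tau G_n(\psi)-\tfrac12\tau^2\|\psi\|^2+o_p(1).$$

By (3.7) and (3.8), $\sqrt k(\vartheta(f_{n,\tau})-\vartheta(f))\to\tau\|\psi\|^2$.

We now apply the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. For a locally asymptotically normal family with information $I$ and parameter derivative $D$, it states that the limit inferior of the maximal risk over a finite set of values $\tau$ has supremum, over such sets, at least $E\ell(\xi D/\sqrt I)$. Here $I=D=\|\psi\|^2$. ∎

## 4 Examples

For Student errors with $\alpha>2$ degrees of freedom, $A(s)$ is asymptotically a nonzero multiple of $s^{2/\alpha}$, so $\rho=-2/\alpha$. Assumptions 4 and 5 hold if $k\to\infty$ and $n^{1/(\alpha+4)}/u$ has a finite limit. This includes the thresholds that balance bias and variance. The case $\lambda=0$ corresponds to the limit zero. All figures below are asymptotic.

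### 4.1 (Additional information: the variance)

Let $\mathcal P=\{2\}$, $\mathcal Q=\emptyset$ and $2<\alpha<4$. With probability tending to one,

$$\bar\gamma=\hat w\,\hat\gamma_0+\frac{1-\hat w}{2}\Big(1-\frac{N_u\,u^2}{n\sigma^2-\sum_ie_i^21\{|e_i|\le u\}}\Big),\qquad\hat w=\Big(\frac1{2\hat\gamma_0}-1\Big)^2.$$

For $t_3$ errors we have $\Lambda^2=1/4$ and $B(1-\rho)=2/3$. If each estimator is used at its best threshold, the asymptotic mean squared error of $\bar\gamma$ is

$$(1/4)^{4/7}(4/9)^{3/7}\approx0.32$$

times that of Hill's estimator. Hill's estimator needs about $7.3$ times as many observations to match this.

For the density, $\kappa=3/2$, so

$$V(L)=\tfrac14\big\{1+(L-\tfrac52)^2\big\},\qquad V_0(L)-V(L)=\tfrac34\big(L-\tfrac12\big)^2.$$

The variance ratio $V/V_0$ equals $1/13$ at $L=5/2$ and tends to $1/4$ as $L\to\infty$. By Theorem 3, the empirical likelihood weights leave this ratio at one.

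### 4.2 (Additional information: several moments)

For $t_5$ errors, a known variance does not lower the bound. A known fourth moment divides it by $16$. If $E|\varepsilon_1|^3$ is known as well, the bound is divided by $36$. More generally, let $\alpha=2r+1$ and let all absolute moments of order $2,\dots,2r$ be known. Then $\Lambda=1/\binom{2r}{r}$.

### 4.3 (Bias reduction)

If $\mathcal Q=\{\alpha\rho\}$, then $B(1-\rho)=0$ and the asymptotic bias vanishes. For $\mathcal P=\emptyset$ we recover the familiar variance $\gamma^2((1-\rho)/\rho)^2$ of bias-reduced estimation with known $\rho$ [see Feuerverger and Hall (1999)]. Known moments multiply this variance by the same product as in (1.2). Thus an unknown second order term and a known moment enter through the same factor $((1-a)/a)^2$, with $a<0$ for the former and $a>1/2$ for the latter. For $t_3$ errors and $\mathcal Q=\{-2\}$, the known variance lowers $25\gamma^2/4$ to $25\gamma^2/16$.

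### 4.4 (Observed data)

In Theorems 1, 2 and 4, the conditions $\alpha>2$ and $p\ge2$ are needed only for the residuals and for the centering constraint. For a directly observed sample, these theorems hold with the same proofs under assumptions 3 and 4, for any $\alpha>0$ and any finite $\mathcal P\subset(0,\alpha)$. The constraint $\int xf_1=0$ is then dropped from (iii). For example, a known mean of positive data with $1<\alpha<2$ multiplies the bound for $\gamma$ by $(\alpha-1)^2$.

## A Assumptions

1. The covariates are i.i.d. on $[0,1]$, with a Lipschitz density that is bounded away from zero. The function $m$ has a bounded second derivative. The errors are i.i.d., centered, and independent of the covariates. We have $\alpha>2$, and $\mathcal P\subset[2,\alpha)$ is finite.

2. The Nadaraya–Watson estimator uses a bounded symmetric density $K$ with support $[-1,1]$, and a bandwidth $b\asymp n^{-1/5}$.

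3. The density $f_*$ is positive and continuous on $(0,\infty)$, and
$$\frac{S(y)}{yf_*(y)}=\gamma+A(S(y)),\qquad A(s)\to0\ \text{ as }s\to0.$$

4. The threshold is deterministic, with $u\to\infty$ and $k=nS(u)\to\infty$. For some $\rho<0$ and $\lambda\in\mathbb R$,
$$\sup_{0<t\le1}\big|\sqrt k\,A(tk/n)-\lambda t^{-\rho}\big|\to0.$$

5. $\sqrt k\,n^{-1/5}/u\to0$.

Assumption 3 is the von Mises condition. It implies that $S$ varies regularly with index $-\alpha$. Assumption 4 holds, for instance, if $A(s)\sim Cs^{-\rho}$ and $\sqrt kA(k/n)\to\lambda$. Assumption 5 ensures that few residuals fall on the wrong side of the threshold.

## B From errors to residuals

**Lemma 2.** *Let $d_i=e_i-\varepsilon_i$. Then $\max|d_i|=O_p(n^{-1/5})$ and $\sum(e_i^2-\varepsilon_i^2)=O_p(\sqrt n)$. The statistics $N_u$, $H$ and $M_p$, $p\in\mathcal I$, change by $o_p(\sqrt k)$ when the $e_i$ are replaced with the $\varepsilon_i$.*

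*Proof.* Write $\hat m(X_i)=\sum_jW_{ij}Y_j$, where $W_{ij}\ge0$ and $\sum_jW_{ij}=1$. Put

$$\beta_i=\sum_jW_{ij}\big(m(X_j)-m(X_i)\big),\qquad U_i=\sum_jW_{ij}\varepsilon_j.$$

By Bernstein's inequality and a union bound, all denominators $\sum_jK((X_j-X_i)/b)$ exceed a fixed multiple of $nb$ with probability tending to one. Hence $\max W_{ij}=O_p(n^{-4/5})$.

We always have $|\beta_i|\le Cb$. Given $X_i\in[b,1-b]$, the numerator of $\beta_i$ has mean and variance of order $O(nb^3)$, by the symmetry of $K$. There are $O_p(nb)$ other indices. Thus $\sum\beta_i^2=O_p(nb^3)=O_p(n^{2/5})$.

From now on we condition on covariates for which these bounds hold with fixed constants. Then $\sum_{i,j}W_{ij}^2=O(n^{1/5})$, so $\sum U_i^2=O_p(n^{1/5})$.

With probability tending to one, no $|\varepsilon_j|$ exceeds $\sqrt n$. Truncation at this level shifts the mean by $O(n^{-1/2})$. Bernstein's inequality, with variance $O(n^{-4/5})$ and summands of size $O(n^{-3/10})$, gives $\max|U_i|=O_p(n^{-1/5})$.

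Now $d_i=d_0-\beta_i-U_i$, where $d_0$ is the average of the $\beta_j+U_j-\varepsilon_j$. Hence

$$nd_0^2=O_p(n^{2/5}),\qquad\max|d_i|=O_p(n^{-1/5}),\qquad\sum_id_i=-\sum_i\varepsilon_i=O_p(\sqrt n).$$

Let $2\le p<\alpha$. Let $\varphi$, which may depend on $n$, satisfy $|\varphi(x)|\le C|x|^{p-1}$ and $s_n^2=\operatorname{Var}\varphi(\varepsilon_1)<\infty$. We claim that

$$\sum_i(1+|\varepsilon_i|^{p-2})\,d_i^2=O_p(\sqrt n),\qquad\sum_i\varphi(\varepsilon_i)\,d_i=O_p\big(\sqrt n(1+s_n)\big). \tag{B.1}$$

The first bound follows from the bounds on $d_0$ and $\sum\beta_i^2$, together with $E[(1+|\varepsilon_i|^{p-2})U_i^2]\le C\sum_jW_{ij}^2$.

For the second, put $\xi_i=\varphi(\varepsilon_i)-E\varphi(\varepsilon_1)$. The constant part contributes $E\varphi(\varepsilon_1)\sum d_i=O_p(\sqrt n)$. Both $d_0\sum\xi_i$ and $\sum\xi_i\beta_i$ are $O_p(s_n\sqrt n)$. In $\sum\xi_iU_i$, the diagonal part has absolute mean $O(n^{1/5})$, and the off-diagonal part has second moment at most $2s_n^2\sigma^2\sum W_{ij}^2$. This proves (B.1). Taking $p=2$ and $\varphi(x)=2x$ gives the assertion on the squares.

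The indicators $1\{|e_i|>u\}$ and $1\{|\varepsilon_i|>u\}$ can differ only if $\big||\varepsilon_i|-u\big|\le\max|d_j|$. Since $f_*(y)\sim\alpha S(y)/y$, the number of such indices is $O_p(kn^{-1/5}/u)$, which is $o_p(\sqrt k)$ by assumption 5. Each of them changes each statistic by $O(1)$.

For $H$ and for $p\in\mathcal Q$, the summands are Lipschitz functions of $|x|/u$ on $[1,\infty)$. The $O_p(k)$ common exceedances thus contribute a further $O_p(kn^{-1/5}/u)$.

Finally, let $p\in\mathcal A$ and $\varphi(x)=p|x|^{p-1}\operatorname{sgn}(x)1\{|x|\le u\}$. Taylor's formula and (B.1) give

$$\sum_i\big(|e_i|^p-|\varepsilon_i|^p\big)1\{|\varepsilon_i|\le u\}=O_p\big(\sqrt n(1+s_n)\big).$$

For every $x_0>0$ we have $s_n^2\le p^2(x_0^{2p-2}+\nu_p^2/x_0^2)$, where $\nu_p^2\asymp u^{2p}S(u)\to\infty$ is as in Section 3.5. Hence $1+s_n=o(\nu_p)$, and the last sum is $o_p(u^p\sqrt k)$, as required. ∎

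## C References

H. Ahmed, J. H. J. Einmahl (2019). *Improved estimation of the extreme value index using related variables.* Extremes 22, 553–569.

L. Alili, C.-T. Wu (2014). *Müntz linear transforms of Brownian motion.* Electron. J. Probab. 19.

J. Beirlant, C. Bouquiaux, B. J. M. Werker (2006). *Semiparametric lower bounds for tail index estimation.* J. Statist. Plann. Inference 136, 705–729.

J. Beran, D. Schell, M. Stehlík (2014). *The harmonic moment tail index estimator: asymptotic distribution and robustness.* Ann. Inst. Statist. Math. 66, 193–220.

N. H. Bingham, C. M. Goldie, J. L. Teugels (1987). *Regular Variation.* Cambridge University Press.

M. F. Brilhante, M. I. Gomes, D. Pestana (2013). *A simple generalisation of the Hill estimator.* Comput. Statist. Data Anal. 57, 518–535.

S. X. Chen (1997). *Empirical-likelihood-based kernel density estimation.* Austral. J. Statist. 39, 47–56.

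H. Drees (2001). *Minimax risk bounds in extreme value theory.* Ann. Statist. 29, 266–294.

A. Feuerverger, P. Hall (1999). *Estimating a tail exponent by modelling departure from a Pareto distribution.* Ann. Statist. 27, 760–781.

B. M. Hill (1975). *A simple general approach to inference about the tail of a distribution.* Ann. Statist. 3, 1163–1174.

B. Muhsal, N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Preprint 2010-05, Universität Hamburg; published in Electron. J. Statist. 4.

V. Oryshchenko, R. J. Smith (2019). *Improved density and distribution function estimation.* Electron. J. Statist. 13.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall.

L. Peng (2001). *Estimating the mean of a heavy tailed distribution.* Statist. Probab. Lett. 52, 255–264.

L. Peng (2004). *Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution.* Ann. Statist. 32, 1192–1214.

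J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

A. A. Toda, Y. Wang (2021). *Efficient minimum distance estimation of Pareto exponent from top income shares.* J. Appl. Econometrics 36, 228–243.

A. W. van der Vaart, J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.
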